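\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\def\qed{~\rule{2mm}{2mm}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}

\title{From FDR Control to FDP Control at Any Sparsity:\\ Enlarging Monotone Procedures with a Cutoff\\ under Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control of the false discovery rate (FDR) bounds the false discovery proportion (FDP) only on average. We show that, for a large class of procedures, it can be turned into a high probability bound by rejecting more hypotheses. Suppose the true null $p$-values are uniform, mutually independent and independent of the others. Take any deterministic monotone procedure that ignores $p$-values above a cutoff $\tau<1$ and controls the FDR at level $\alpha$ for every set of true nulls and all alternatives. For any $\gamma>\alpha$ and $\delta>0$, we construct a randomized procedure with $\Pr(\FDP>\gamma)\le\delta$. If the false null $p$-values are independent with concave distribution functions, then, outside an event of probability $\delta$, it retains all the original rejections whenever there are at least $r$ of them. The number $r$ does not depend on the procedure, the number of hypotheses or the sparsity. It is at most exponential in a power of $1/(\gamma-\alpha)$, and exponential growth cannot be avoided. A second construction always retains the original rejections and has an explicit FDP bound at a somewhat larger level. For $\alpha<(1-\tau)/(2-\tau)$, we deduce a bound on the per-family error rate of the original procedure, with the best leading constant. The approach extends to two-parameter error rates and to hypotheses on a directed acyclic graph. It rests on a new sharp threshold inequality for events that need not be monotone.
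\end{abstract}

\noindent KEY WORDS: DAG, false discovery proportion, false discovery rate, multiple testing, per-family error rate, sharp threshold.

\section{Introduction}

When hypotheses carry a known structure, each new testing procedure usually needs a new proof for each error rate. Guo, Lynch and Romano (2018) proposed a way around this. Their GELS approach takes a base procedure controlling the per-family error rate (PFER) and, under three further conditions, returns a procedure controlling the false discovery rate (FDR). They used it to test hypotheses along a directed acyclic graph (DAG).

Every error rate in their framework is an expectation. An investigator, however, has one list of discoveries and wants its false discovery proportion (FDP) to be small (Genovese and Wasserman, 2006; Lehmann and Romano, 2005). This suggests a further conversion problem. Given an FDR controlling base procedure as a black box, can we make the FDP small with high probability, at essentially the same level and without giving up any discovery?

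Existing results mostly concern particular procedures or models. Lehmann and Romano (2005) and Delattre and Roquain (2015) construct stepwise FDP controlling procedures. Katsevich and Ramdas (2020) bound the FDP along the paths of several FDR procedures, and Luo et al.\ (2023) treat target--decoy competition. The augmentation method of van der Laan et al.\ (2004) is a black box, but it starts from familywise error control. Starting from FDR level $\alpha$, Markov's inequality gives only $\Pr(\FDP>\gamma)\le\alpha/\gamma$. Without further assumptions this loss is real. Optimal FDR rules in the two-group model can gamble between rejecting almost nothing and almost everything (Heller and Rosset, 2021), and Nie and Wu (2023) show that such rules can outperform every rule whose FDP is controlled with probability tending to one.

In this paper, we solve the conversion problem for deterministic monotone procedures that ignore $p$-values above some cutoff $\tau<1$. Throughout, the true null $p$-values are independent and uniform, and the base procedure is valid against all alternatives. Our main result (Theorem \ref{thm:main}) gives a randomized procedure with $\Pr(\FDP>\gamma)\le\delta$, for any $\gamma>\alpha$ and $\delta>0$. Under independent concave alternatives, and outside an event of probability $\delta$, it contains the base rejection set whenever that set has at least $r$ elements. The number $r$ depends only on $\alpha,\gamma,\delta$ and $\tau$. The discoveries may thus be an arbitrarily small fraction of the hypotheses, and no symmetry or limiting model is involved. The value of $r$ is very large, and we prove that it must be exponential in $1/(\gamma-\alpha)$. Theorem \ref{thm:explicit} gives a version with small explicit constants and arbitrary alternatives, at levels above $\alpha/\{(1-\alpha)(1-\tau)\}$.

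These results also lead back from the FDR to the PFER. If $\alpha<(1-\tau)/(2-\tau)$ and $m_1$ hypotheses are false, every procedure in our class makes at most $\{\alpha/(1-\alpha)+o(1)\}m_1$ false rejections on average as $m_1\to\infty$, however many hypotheses are true (Theorem \ref{thm:pfer}). Finner and Roters (2002) obtained such behavior for the BH procedure of Benjamini and Hochberg (1995) by exact calculation.

We use two earlier ideas. The first is to count errors with artificial nulls (Elias and Gygi, 2007; Barber and Cand\`es, 2015). Zhao and Sun (2023) apply it to structured problems by merging real and artificial data. The second is Bourgain's sharp threshold argument (Friedgut, 1999, appendix; O'Donnell, 2014, Chapter 10). We extend it to show that a very small proportion of artificial nulls suffices, whatever the base procedure.

Section 2 fixes the setting. Section 3 presents the general approach, which Section 4 applies to the FDR and Section 5 to DAGs. Section 6 examines the assumptions, Section 7 concludes, and Section 8 contains the proofs.

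\section{Preliminaries}

We test $H_1,\dots,H_m$ using $p$-values $P=(P_1,\dots,P_m)$. The true nulls are indexed by $I_0$, which may be any subset of $\{1,\dots,m\}$, and $m_1=m-|I_0|$. For a rejection set $S$, write $R=|S|$, $V=|S\cap I_0|$ and $\FDP(S)=V/(R\vee1)$. The FDR is $E(\FDP)$ and the PFER is $E(V)$.

\begin{assumption}\label{as:ind}
The true null $p$-values are independent and uniform on $(0,1)$, and they are independent of the vector of false null $p$-values, whose law is arbitrary.
\end{assumption}

A procedure \emph{controls the FDR at level $\alpha$} if its FDR is at most $\alpha$ for every $I_0$ and every law satisfying Assumption \ref{as:ind}. Some statements about retaining discoveries need more.

\begin{assumption}\label{as:conc}
Assumption \ref{as:ind} holds, and the false null $p$-values are independent with distribution functions that are concave on $[0,1]$. Atoms at zero are allowed.
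\end{assumption}

The false null distributions may all differ. Since our bounds are uniform, the assumption need only hold conditionally on latent effect sizes, which may be dependent.

Fix $\tau\in(0,1)$. We replace every $p$-value above $\tau$ by a blank symbol $*$, so that $P$ takes values in $\Omega^m$, where $\Omega=[0,\tau]\cup\{*\}$. We regard $*$ as the largest element of $\Omega$. Let $\pi_q$ be the law with mass $1-q$ at $*$ and mass $q$ spread uniformly on $[0,\tau]$. A true null coordinate has law $\pi_\tau$.

\begin{definition}
A \emph{procedure with cutoff $\tau$} is a deterministic measurable map assigning to each $x\in\Omega^m$ a set $S(x)\subseteq\{i:x_i\ne*\}$. It is \emph{monotone} if $z\le x$ coordinatewise implies $S(z)\supseteq S(x)$.
\end{definition}

\begin{exmp}\rm
The BH procedure is monotone with cutoff $\alpha$. The finite sample adaptive procedure of Storey et al.\ (2004) is monotone, with cutoff equal to its tuning parameter. Monotone procedures may also use weights, orderings and graphs in arbitrary ways; see Section 5.\qed
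\end{exmp}

We write $C_\tau$ for constants depending only on $\tau$, whose values may change from line to line.

\section{A General Approach}

The following example motivates our construction.

\begin{exmp}\label{ex:mot}\rm
Freeze the data, and replace each blank by a fresh uniform $p$-value. This creates a new testing problem in which the frozen coordinates act as false nulls and the fresh ones as true nulls. If $S$ controls the FDR at level $\alpha$, the fresh coordinates make up on average at most a fraction $\alpha$ of its rejections. The procedure cannot distinguish a fresh small $p$-value from a genuine small null $p$-value. The number of fresh rejections, which we observe, therefore tells us about the number of genuine false rejections.\qed
\end{exmp}

This experiment nearly doubles the number of small null $p$-values when $\tau$ is small. To preserve the level we need a lighter version. For $0<\eta\le1-\tau$, a \emph{draw at rate $\eta$} is the vector $Z$ obtained from $P$ by replacing each blank, independently with probability $\eta\tau/(1-\tau)$, by an independent uniform value in $[0,\tau]$. The replaced coordinates are called \emph{decoys}.

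\begin{definition}\label{def:decoy}\emph{(The Decoy Procedure).}
Take a base procedure $S$ with cutoff $\tau$, a rate $\eta$, a tolerance function $d:\Omega^m\to[0,\infty)$ and a number $N\le\infty$.
\begin{enumerate}
\item Make up to $N$ draws from $P$, independently given $P$. Accept the first draw $Z$ for which the number $D$ of decoys in $S(Z)$ is at most $d(Z)$.
\item If a draw is accepted, let $\widehat S$ be $S(Z)$ with its decoys removed.
\end{enumerate}
\end{definition}

If $S$ is monotone, then every accepted draw satisfies
\begin{equation}\label{eq:contain}
S(P)\subseteq\widehat S\subseteq S(Z).
\end{equation}
The next lemma shows that a draw with few rejected decoys has few errors.

\begin{lemma}\label{lem:count}
Suppose Assumption \ref{as:ind} holds and $S$ has cutoff $\tau$. Let $Z$ be one draw at rate $\eta$, and let $D_0$ be the number of decoys in $S(Z)\cap I_0$. For every $x>0$, with probability at least $1-e^{-x}$,
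\begin{equation}\label{eq:count}
|S(Z)\cap I_0|\le(1+1/\eta)\big(D_0+\sqrt{2D_0x}+2x\big).
\end{equation}
\end{lemma}

The difficulty is to show that some draw is accepted. For small $\eta$, the guarantee of the base procedure is an average over $P$, and it seems possible that all draws fail on a fixed fraction of data sets. The guarantee does, however, survive when finitely many coordinates are fixed, because these can be declared false nulls. The following inequality shows that this is enough.

\begin{proposition}\label{prop:mix}
Let $\tau,\rho,\delta\in(0,1)$ and $0<\eta\le1-\tau$. There are $K_0$ and $c\in(0,1)$, depending only on these four numbers, with
\[
\max\{K_0,\log(1/c)\}\le\exp\{C_\tau/(\eta\rho\delta^2)\},
\]
such that the following holds for every $n$. Let $X\sim\pi_\tau^n$, and let $Z$ be a draw from $X$ at rate $\eta$. Suppose the measurable sets $B,G\subseteq\Omega^n$ satisfy $\Pr(X\in B)\ge\delta$ and
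\begin{equation}\label{eq:robust}
\Pr(Z\in G\mid Z_J=z_J)\ge\rho\quad\text{for all }|J|\le K_0\text{ and all }z_J\in\Omega^J.
\end{equation}
Then $\Pr(X\in B,\ Z\in G)\ge c$.
\end{proposition}

Here and below, conditioning on coordinates of a product space means fixing them and integrating over the others.

\begin{remark}\rm
For noise that resamples coordinates, lower bounds of this type follow from reverse hypercontractivity (Mossel et al., 2013). Our noise only fills blanks, which is what gives (\ref{eq:contain}), and some condition like (\ref{eq:robust}) is then needed. Sharp threshold theorems such as that of Hatami (2012) concern monotone events; see Keevash et al.\ (2024) for later developments. Lifshitz (2020) proved a robust version for one-sided noise on the binary cube, with biases bounded away from $0$ and $1$. We borrow his idea of smoothing the upward closure of $B$. In sparse testing the relevant $p$-values can be arbitrarily small, so we need a result with no lower bound on the probabilities of coordinate values.\qed
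\end{remark}

We require only one property of the base procedure. Let $g:\Omega^m\to[0,\infty)$ be measurable and let $\rho\in(0,1)$.

\medskip
\textbf{Condition C:} $\Pr\{|S(P)\cap I_0|\le g(P)\}\ge\rho$ for every $I_0$ and every law satisfying Assumption \ref{as:ind}.
\medskip

The next theorem raises any confidence $\rho$, however small, to any confidence $1-\delta$. It does not assume monotonicity.

\begin{theorem}\label{thm:gen}
Let $\tau,\rho,\delta\in(0,1)$, $0<\varepsilon\le1/2$ and $\eta=(1-\tau)\rho\varepsilon/4$. There are $k,K,N$, depending only on $\tau,\rho,\delta,\varepsilon$, with
\[
\max\{k,K,\log N\}\le\exp\{C_\tau/(\varepsilon\rho^2\delta^2)\},
\]
such that the following holds for every $m$. Let $S$ have cutoff $\tau$ and satisfy Condition C. Run the decoy procedure with rate $\eta$, at most $N$ draws, and $d=\eta\{(1+\varepsilon)^2g+k\}$.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:ind}, the probability of accepting a draw with $|S(Z)\cap I_0|>(1+\varepsilon)^4g(Z)+K$ is at most $\delta$.
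\item[(ii)] Under Assumption \ref{as:conc}, a draw is accepted with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{exmp}\label{ex:W}\rm
Suppose $S$ controls the two-parameter error rate $E\{W(R)V\}$ of Guo et al.\ (2018) at level $\alpha$ under Assumption \ref{as:ind}, with $W>0$. For any $a>\alpha$, Markov's inequality gives Condition C with $g=a/W(|S|)$ and $\rho=1-\alpha/a$. For the FDR we may take $g=a|S|$. A procedure whose median FDP is at most $a$ satisfies Condition C with $g=a|S|$ and $\rho=1/2$.\qed
\end{exmp}

\section{From FDR Control to FDP and PFER Control}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\alpha<\gamma<1$ and $\tau,\delta\in(0,1)$. There is a number
\[
r=r(\alpha,\gamma,\delta,\tau)\le\exp\{C_\tau(\gamma-\alpha)^{-3}\delta^{-2}\}
\]
with the following property. For every $m$ and every monotone procedure $S$ with cutoff $\tau$ that controls the FDR at level $\alpha$, there is a randomized procedure $S^*$ such that:
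\begin{itemize}
\item[(i)] under Assumption \ref{as:ind}, $\Pr\{\FDP(S^*)>\gamma\}\le\delta$;
\item[(ii)] under Assumption \ref{as:conc}, $\Pr\{|S(P)|\ge r\text{ and }S(P)\not\subseteq S^*\}\le\delta$.
\end{itemize}
One may run a decoy procedure, with a number of draws independent of $m$ and $S$, and take $S^*=\widehat S$ if a draw is accepted and $|\widehat S|\ge r$, and $S^*=\emptyset$ otherwise.
\end{theorem}

\begin{remark}\rm
Monotonicity is used only through (\ref{eq:contain}). Without it, (i) remains true, and (ii) holds with $S(P)$ replaced by the set of discoveries that persist however the blanks of $P$ are filled.\qed
\end{remark}

The constants in Theorem \ref{thm:main} are too large for practical use. The full rate of Example \ref{ex:mot} gives small constants at a somewhat larger level, and it needs no assumption on the alternatives.

\begin{theorem}\label{thm:explicit}
Let $S$ be monotone with cutoff $\tau$ and control the FDR at level $\alpha$. Fix $a\in(\alpha,1)$, and put $\rho=1-\alpha/a$, $\beta=a/(1-a)$ and $\kappa=1/(1-\tau)$. Run the decoy procedure with $\eta=1-\tau$, $d=a|S|$ and $N=\infty$. For every data vector, it stops after at most $1/\rho$ draws on average, and $\widehat S\supseteq S(P)$. Under Assumption \ref{as:ind}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
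\begin{equation}\label{eq:explicit}
|\widehat S\cap I_0|\le\kappa\beta|\widehat S|+(1+\kappa)\Big(\sqrt{2\beta|\widehat S|x}+2x\Big),\qquad x=\log\frac1{\rho\delta}.
\end{equation}
\end{theorem}

\begin{remark}\rm
Take $\alpha=\tau=\delta=0.05$ and $a=0.055$. At most $11$ draws are needed on average, and for $5{,}000$ discoveries the FDP bound is below $0.09$. One may also run $t$ prespecified base procedures, for instance with different graphs, and choose among their enlargements after seeing the data. By the union bound, this only adds $\log t$ to $x$.\qed
\end{remark}

Enlarging a set cannot reduce its number of errors. The two theorems therefore constrain the base procedure itself.

\begin{theorem}\label{thm:pfer}
Let $0<\alpha<(1-\tau)/(2-\tau)$ and $\varepsilon>0$. There is $K=K(\alpha,\tau,\varepsilon)$ such that, for every $m$, every monotone procedure with cutoff $\tau$ that controls the FDR at level $\alpha$ satisfies
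\[
E(V)\le\Big(\frac{\alpha}{1-\alpha}+\varepsilon\Big)m_1+K
\]
under Assumption \ref{as:ind}. When $\tau\ge\alpha$, the constant $\alpha/(1-\alpha)$ cannot be reduced.
\end{theorem}

\section{Testing on a Directed Acyclic Graph}

Suppose the hypotheses are the vertices of a DAG. Call a set \emph{closed} if it contains all ancestors of its members. As in Guo et al.\ (2018), the graph restricts the rejection sets but not $I_0$.

For example, run their DAG GELS procedure with tuning parameter $\lambda<1$, treating blanks as $p$-values equal to $1$. The result is monotone, has cutoff $\tau$ and rejects closed sets. Their Theorem 5.1 gives FDR control at level $\alpha$ whenever the $p$-values are independent and the true null ones satisfy $\Pr(P_i\le t)\le t$. It applies here after conditioning on the false null $p$-values.

They also point to the outer nodes and fixed-depth error rates of Yekutieli (2008). For a closed set $T$, let $F(T)$ be either the members of $T$ with no child in $T$, or the members of $T$ at a given depth.

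\begin{corollary}\label{cor:dag}
Let $T$ be a monotone procedure with cutoff $\tau$ whose rejection sets are closed. Let $0<\alpha<\gamma<1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] If $T$ controls the FDR at level $\alpha$, then Theorem \ref{thm:main} holds for $T$ with a closed set $S^*$.
\item[(ii)] If $F(T)$ controls the FDR at level $\alpha$, there are $K=K(\alpha,\gamma,\delta,\tau)$ and a randomized procedure with closed rejection set $T^*$ such that
\[
\Pr\{|F(T^*)\cap I_0|>\gamma|F(T^*)|+K\}\le\delta
\]
under Assumption \ref{as:ind}, and $\Pr\{T(P)\subseteq T^*\}\ge1-\delta$ under Assumption \ref{as:conc}.
\end{itemize}
\end{corollary}

These closed sets may include hypotheses at decoy coordinates. Any resulting errors are counted in the stated bounds.

\section{Sharpness of the Results}

The exponential size of $r$ in Theorem \ref{thm:main} is a feature of the problem.

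\begin{proposition}\label{prop:lower}
Fix $\tau=1/2$, $0<\alpha\le1/2$ and $\delta\le1/6$. For $\gamma>\alpha$ sufficiently close to $\alpha$, any $r$ for which (i) and (ii) of Theorem \ref{thm:main} can always be achieved, by whatever construction, satisfies
\[
r>2^{\lfloor\alpha/\{4(\gamma-\alpha)\}\rfloor}.
\]
\end{proposition}

The next three examples show that the enlargement, the cutoff and monotonicity are all needed.

\begin{exmp}\rm (The base procedure need not control the FDP).
Take $n$ ordinary hypotheses and $\lceil2n/\alpha\rceil$ special ones. Let $Y$ count the ordinary $p$-values at most $\alpha$, and put $y=\lfloor\alpha n\rfloor$ and $w=\lfloor c\sqrt n\rfloor$. Reject nothing unless all special $p$-values are at most $\alpha$ and $Y\ge y$. In that case reject the $Y$ ordinary hypotheses, and add the special ones if $Y\ge y+w$. This procedure is monotone with cutoff $\alpha$.

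If a special hypothesis is true, the FDR is at most $\alpha$. Otherwise it is at most $\alpha/2+E(V;\,y\le Y<y+w)/y$. With $n_0\ge1$ true nulls, the expectation is at most
\[
n_0\alpha\,w\max_j\Pr\{\mathrm{Bin}(n_0-1,\alpha)=j\}=O(w\sqrt n).
\]
Hence the FDR is controlled for small $c=c(\alpha)>0$ and large $n$. Yet when the special $p$-values are zero and the ordinary hypotheses are true, the event $\{R\ge y,\ \FDP=1\}$ has positive limiting probability.\qed
\end{exmp}

\begin{exmp}\rm (No cutoff).
For $m>1/(e\alpha)$, reject everything if $\max_iP_i\le1-1/(e\alpha m)$, and nothing otherwise. This is monotone. With $u=|I_0|/m$, its FDR is at most $ue^{-u/(e\alpha)}\le\alpha$. Under the global null it rejects everything with probability tending to $e^{-1/(e\alpha)}$, so the conclusion of Theorem \ref{thm:main} fails for small $\delta$.\qed
\end{exmp}

\begin{exmp}\rm (No monotonicity).
Reject all nonblank coordinates if the fractional part of $\sum_{P_i\le\tau}P_i/\tau$ is at most $\alpha$, and nothing otherwise. Given that some true null is nonblank, this fractional part is uniform, so the FDR is at most $\alpha$. Under the global null, about $\tau m$ hypotheses are rejected with probability tending to $\alpha$.\qed
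\end{exmp}

\section{Conclusion}

Under independence and concave alternatives, a monotone FDR procedure with a cutoff gains nothing from the averaging in the FDR once it makes sufficiently many discoveries. With high probability, all of them are also made by an FDP controlling procedure at nearly the same level. The number of discoveries required does not grow with the number of hypotheses.

Several questions remain. We do not know whether Assumption \ref{as:conc} can be dropped from Theorem \ref{thm:main}(ii), or whether the enlargement can be made deterministic. The correct power of $1/(\gamma-\alpha)$ in $\log r$ lies between $1$ and $3$. Our arguments do not cover dependent true null $p$-values.

\section{Proofs}

We use the standard bounds, for a binomial variable $Y$ with mean $\mu$ and any $x>0$,
\begin{equation}\label{eq:bin}
\Pr(Y<\mu-\sqrt{2\mu x})\le e^{-x},\qquad \Pr(Y>\mu+\sqrt{2\mu x}+x)\le e^{-x}.
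\end{equation}

\subsection{Proof of Lemma \ref{lem:count}}

The pairs $(P_i,Z_i)$, $i\in I_0$, are independent of each other and of all other coordinates. Such a $Z_i$ is a genuine nonblank value with probability $\tau$ and a decoy with probability $\eta\tau$. In both cases it is uniform on $[0,\tau]$. Given $Z$, the count $D_0$ is therefore binomial with mean $\mu=|S(Z)\cap I_0|\,\eta/(1+\eta)$. By (\ref{eq:bin}), $\mu-\sqrt{2\mu x}\le D_0$ with probability at least $1-e^{-x}$. Solving for $\mu$ gives
\[
\mu\le D_0+x+\sqrt{2D_0x+x^2}\le D_0+\sqrt{2D_0x}+2x.\qed
\]

\subsection{Proof of Proposition \ref{prop:mix}}

We first need a moment bound.

\begin{lemma}\label{lem:mom}
On a finite product of probability spaces, let $Q=\sum_{|J|\le\ell}p_J$, where $p_J\ge0$ depends only on $z_J$. Suppose that $\sum_{J\supseteq A}E(p_J\mid z_A)\le\Lambda$ almost surely for every set $A$. Then, for every integer $t\ge1$,
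\[
E(Q^t)\le E(Q)\{\Lambda(et)^\ell\}^{t-1}.
\]
\end{lemma}

\noindent\emph{Proof.}
Each term in the expansion of $Q^{t-1}$ depends on a set $U$ of at most $t\ell$ coordinates. This set has at most $(et)^\ell$ subsets of size at most $\ell$. Grouping the sets $J$ by $J\cap U$ gives $E(Q\mid z_U)\le\Lambda(et)^\ell$. Thus $E(Q^t)\le\Lambda(et)^\ell E(Q^{t-1})$, and the claim follows by induction.\qed

\medskip
The plan is to smooth the indicator of $B$ and raise it to a small power. Either the resulting function is nearly constant, which gives the conclusion, or fixing a few typical coordinates raises its mean. The second case can occur only a bounded number of times. Step 3 adapts Bourgain's argument.

Fix the constants
\begin{gather*}
\nu=\frac{\rho\delta^2}{16},\qquad M=\frac{44}\eta,\qquad \ell=\Big\lceil\frac{2M}\nu\Big\rceil,\qquad \zeta=\Big(\frac{\nu}{8^{\ell+1}M}\Big)^4,\\
s=\frac{\zeta}{4^{\ell+1}},\qquad \sigma=\frac s2(1-\tau)^{2\ell},\qquad \theta=\frac{s}{\ell\log(3/\eta)}.
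\end{gather*}
In particular, $\theta\le\nu^2/(64M)\le1/2$.

\medskip\noindent\emph{Step 1: a potential.}
Let $q_0=(1+\eta/2)\tau$ and $q_1=(1+\eta)\tau$, so that $1-q_1\ge(1-\tau)^2$. Give each coordinate an independent uniform time in $[0,1]$ and an independent uniform value in $[0,\tau]$. Let $Z^{(q)}$ show the values whose times are at most $q$, and be blank elsewhere. Then $Z^{(q)}\sim\pi_q^n$, and we may take $X=Z^{(\tau)}$ and $Z=Z^{(q_1)}$.

Let $b:\Omega^n\to(0,1]$ be measurable and bounded away from zero. Let $h_q(z)$ be the mean of $b$ at the vector obtained from $z$ by keeping each nonblank coordinate independently with probability $\tau/q$ and blanking the rest. For $q\in[q_0,q_1]$,
\begin{equation}\label{eq:markov}
h_q(Z^{(q)})=E\{b(X)\mid Z^{(q)},Z\}.
\end{equation}
Define
\[
\phi(q)=E\{h_q(Z^{(q)})^\theta\},\qquad \Psi(b)=\max_{q_0\le q\le q_1}\Big\{\phi(q)-\frac{q-q_0}{q_1-q_0}\Big\}.
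\]
Since $h_q^\theta\ge h_q$, we have $0<E\{b(X)\}\le\Psi(b)\le1$. Fix a maximizer $q$. The expression in braces is at most zero at $q_1$, so $q<q_1$ and
\begin{equation}\label{eq:deriv}
q\phi'(q)\le q/(q_1-q_0)\le4/\eta.
\end{equation}

In Steps 2--4, expectations and norms refer to $\pi_q^n$. Put $h=h_q$ and $f=h^\theta$. Write $f^A(z)$ for the value of $f$ after blanking the coordinates in $A$, and $f^i=f^{\{i\}}$; similarly for $h$.

\medskip\noindent\emph{Step 2: the increments of $f$.}
Let $\Delta_i=f-f^i$ and $y_i=\Delta_i/f<1$. Differentiating the product measure contributes $\sum_iE(\Delta_i)$ to $q\phi'(q)$. Also, $h_q$ is affine in the retention probability of each coordinate, so $q\,\partial h_q/\partial q=-\sum_i(h-h^i)$. Hence
\[
q\phi'(q)=\sum_iE\{f\chi(y_i)\},\qquad \chi(y)=y+\theta\{(1-y)^{1/\theta}-1\}.
\]
The function $\chi$ is convex on $(-\infty,1)$, and $\chi(0)=\chi'(0)=0$. For $y\le\theta$,
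\[
\chi''(y)=(1/\theta-1)(1-y)^{1/\theta-2}\ge1/(2e\theta).
\]
Thus $\chi(y)\ge y^2/(11\theta)$ for $y\le\theta$, and convexity gives $\chi(y)\ge y/11$ for $y>\theta$.

Split $\Delta_i=\Delta_i'+\Delta_i''$, where $\Delta_i'=\Delta_i1\{y_i>\theta\}\in[0,1]$. From (\ref{eq:deriv}) and $f\le1$,
\begin{equation}\label{eq:infl}
\sum_iE(\Delta_i')\le M,\qquad \sum_i\|\Delta_i''\|_2^2\le\theta M,\qquad \sum_i\|\Delta_i\|_2^2\le M.
\end{equation}

\medskip\noindent\emph{Step 3: a large variance comes from heavy patterns.}
In this step and the next, assume $\mathrm{Var}(f)>\nu$. Let $E_i$ average over coordinate $i$, and let $L_A=\prod_{i\in A}(\mathrm{Id}-E_i)$. The orthogonal Hoeffding decomposition is $f=\sum_Jf_J$, with $f_J=L_JE(f\mid z_J)$. Since $L_{\{i\}}f=L_{\{i\}}\Delta_i$, (\ref{eq:infl}) gives $\sum_J|J|\,\|f_J\|_2^2\le M$. Therefore
\begin{equation}\label{eq:low}
\sum_{1\le|J|\le\ell}\|f_J\|_2^2\ge\nu/2.
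\end{equation}
For $1\le|A|\le\ell$, orthogonality in the coordinates outside $A$ gives
\begin{equation}\label{eq:w}
w_A(z_A):=\sum_{J\supseteq A}E(f_J^2\mid z_A)=E\{(L_Af)^2\mid z_A\}\le4^\ell.
\end{equation}
A \emph{pattern} is a pair $(J,z_J)$ with $1\le|J|\le\ell$ and $z_J\in\Omega^J$. In the rest of the proof, sums over $J$ are restricted to these sizes. Call a pattern \emph{heavy} if $w_A(z_A)>\zeta$ for some nonempty $A\subseteq J$. We claim that
\begin{equation}\label{eq:heavy}
H:=\sum_JE\big(f_J^2\,1\{(J,z_J)\text{ is heavy}\}\big)\ge\nu/4.
\end{equation}

Let $t_J=f_J1\{(J,z_J)\text{ is not heavy}\}$ and $\hat t_J=L_Jt_J$. For $1\le|A|\le\ell$ we have $\sum_{J\supseteq A}E(t_J^2\mid z_A)\le\zeta$, because either $w_A(z_A)\le\zeta$ or every term vanishes. For fixed $z_A$, the operator $L_{J\setminus A}$ is an $L^2$ contraction. Expanding $L_A$ and using the Cauchy--Schwarz inequality,
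\begin{equation}\label{eq:that}
\sum_{J\supseteq A}E(\hat t_J^{\,2}\mid z_A)\le2^{|A|}\sum_{A'\subseteq A}\sum_{J\supseteq A}E(t_J^2\mid z_{A'})\le4^\ell\zeta.
\end{equation}
Put $\Gamma_i=\sum_{\min J=i}\hat t_J$ and $Q_i=\sum_{\min J=i}\hat t_J^{\,2}$. The $\hat t_J$ are orthogonal, so $\sum_i\|\Gamma_i\|_2^2=\sum_iE(Q_i)\le1$.

To bound fourth moments, we use the symmetrization inequality $E(u+Y)^4\le E(u+2\epsilon Y)^4$, for a constant $u$, a centered $Y$ and an independent random sign $\epsilon$. Applying it in each coordinate replaces $\hat t_J$ by $2^{|J|}\hat t_J\prod_{j\in J}\epsilon_j$. Bonami's lemma states that a polynomial $p$ of degree at most $\ell$ in independent signs satisfies $E(p^4)\le9^\ell\{E(p^2)\}^2$ (O'Donnell, 2014, Chapter 9). Together these give $E(\Gamma_i^4)\le144^\ell E(Q_i^2)$.

By (\ref{eq:that}), applied to $A\cup\{i\}$, the sum $Q_i$ satisfies the hypothesis of Lemma \ref{lem:mom} with $\Lambda=4^\ell\zeta$. Hence
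\[
\sum_iE(\Gamma_i^4)\le(144\cdot4\cdot2e)^\ell\zeta\le8^{4\ell}\zeta.
\]
Now $\|t_J\|_2^2=E(f_Jt_J)=E(f\hat t_J)$. Moreover $E_i\Gamma_i=0$, and $f^i$ does not depend on coordinate $i$. By H\"older's inequality and (\ref{eq:infl}),
\begin{align*}
\sum_J\|t_J\|_2^2=\sum_iE(\Delta_i\Gamma_i)
&\le\Big[\sum_iE\{(\Delta_i')^{4/3}\}\Big]^{3/4}\Big[\sum_iE(\Gamma_i^4)\Big]^{1/4}+\sqrt{\theta M}\\
&\le M8^\ell\zeta^{1/4}+\nu/8=\nu/4.
\end{align*}
With (\ref{eq:low}), this proves (\ref{eq:heavy}).

\medskip\noindent\emph{Step 4: typical patterns raise the mean.}
We construct a random pattern $(J,Y)$ such that
\begin{gather}
E(f\mid z_J=Y)\ge E(f)+\sigma\quad\text{almost surely},\label{eq:boost}\\
\Pr(A\subseteq J,\ Y_A\in\cdot\,)\le\sigma^{-1}\pi_q^A(\cdot)\quad\text{for every }A.\label{eq:spread}
\end{gather}

Suppose first that $E(f)-E(f^J)\ge s$ for some $J$ with $1\le|J|\le\ell$. The variable $\xi=E(f\mid z_J)-E(f)$ is centered and at most $1$. It is at most $-s$ when $z_J$ is entirely blank, which has probability at least $(1-\tau)^{2\ell}$. So $E(\xi\vee0)\ge2\sigma$, and hence $\Pr(\xi\ge\sigma)\ge\sigma$. Let $Y$ have law $\pi_q^J$ conditioned on $\xi\ge\sigma$. Both requirements hold.

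Suppose instead that $E(f)-E(f^A)<s$ whenever $1\le|A|\le\ell$. Since $1-\tau/q\ge\eta/3$, we have $h\ge(\eta/3)^\ell h^A$. By the choice of $\theta$, it follows that $u:=f-f^A+s\ge0$. Also $L_Au=L_Af$ and $|L_Af|\le2^\ell$. If $w_A(z_A)>\zeta$, then
\[
\zeta<2^\ell E(|L_Au|\mid z_A)\le2^\ell\sum_{A'\subseteq A}E(u\mid z_{A'}).
\]
Some $A'\subseteq A$ therefore has $E(u\mid z_{A'})>4s$, and for this set
\[
E(f\mid z_{A'})>E(f^A)+3s>E(f)+2s.
\]
Thus every heavy pattern has a restriction satisfying (\ref{eq:boost}).

Sample a pattern with density $f_J^2\,1\{\text{heavy}\}/H$ relative to the measures $\pi_q^J$. By (\ref{eq:w}) and (\ref{eq:heavy}), it satisfies (\ref{eq:spread}), since $4^{\ell+1}/\nu\le1/\sigma$. Pass to its first restriction, in a fixed order of subsets, that satisfies (\ref{eq:boost}). This can only decrease the left side of (\ref{eq:spread}).

\medskip\noindent\emph{Step 5: induction.}
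Put
\[
j_0=\lceil1/\sigma\rceil,\qquad \Lambda=\frac1{\sigma(1-\tau)^{2\ell}},\qquad \omega=\frac{(\eta/2)^\ell}{\Lambda\{e(j_0+1)\}^\ell}.
\]
Let $c_0=(3\rho/4)(\delta/2)^{1/\theta}$ and $c_j=(\omega c_{j-1})^{1+1/j_0}$. We prove the following for $j=0,\dots,j_0$, simultaneously in all dimensions $n\ge0$:
\begin{quote}
If $\Psi(b)\ge\delta$, $\Psi(b)>1-j\sigma$, and the inequality in (\ref{eq:robust}) holds for all $|J|\le j\ell$, then $E\{b(X)1_G(Z)\}\ge c_j$.
\end{quote}
The case $j=0$ is vacuous. Let $j\ge1$, and take $q$ and $f$ as in Step 1.

If $\mathrm{Var}(f)\le\nu$, then $E(f)\ge\delta$ and Chebyshev's inequality give $\Pr(f<\delta/2)\le\rho/4$. Since $\Pr(Z\in G)\ge\rho$, (\ref{eq:markov}) gives
\[
E\{b(X)1_G(Z)\}=E\{h_q(Z^{(q)})1_G(Z)\}\ge c_0\ge c_j.
\]

Otherwise, take a realization $(J,Y)$ of the pattern from Step 4. On the remaining coordinates, define $G'=\{z:(Y,z)\in G\}$ and $b'(z)=\max_{Y'}b(Y',z)$. The maximum is over the vectors obtained by blanking some entries of $Y$. Let $h'$ denote the smoothing of $b'$. Then
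\[
h_q'(z)\ge h_q(Y,z),\qquad h_{q_1}(Y,z)\ge(\eta/2)^\ell h'_{q_1}(z).
\]
The first inequality compares a maximum with an average. The second holds because each $Y'$ has probability at least $(\eta/2)^\ell$ when the retention probability is $1/(1+\eta)$.

By the first inequality and (\ref{eq:boost}), $\Psi(b')\ge\Psi(b)+\sigma$. The induction hypothesis therefore applies to $b'$ and $G'$. With $\Phi=h_{q_1}1_G$, the second inequality gives
\begin{equation}\label{eq:planted}
E\{\Phi(Z)\mid Z_J=Y\}\ge(\eta/2)^\ell c_{j-1}.
\end{equation}

Let $(p_J)$ be the densities of the random pattern relative to the measures $\pi_{q_1}^J$, and let $Q=\sum_Jp_J$. Then $E\{Q(Z)\}=1$. As $\pi_q\le(1-\tau)^{-2}\pi_{q_1}$, (\ref{eq:spread}) shows that Lemma \ref{lem:mom} applies with the constant $\Lambda$. Average (\ref{eq:planted}) over the pattern, and use H\"older's inequality and $0\le\Phi\le1$:
\[
(\eta/2)^\ell c_{j-1}\le E\{Q(Z)\Phi(Z)\}\le\Lambda\{e(j_0+1)\}^\ell\,[E\{\Phi(Z)\}]^{j_0/(j_0+1)}.
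\]
Hence $E\{b(X)1_G(Z)\}=E\{\Phi(Z)\}\ge c_j$, which completes the induction.

Apply the case $j=j_0$ to $b=1_B\vee t$, and let $t\downarrow0$. This proves the inequality with $K_0=j_0\ell$ and $c=c_{j_0}$. Finally, $\ell=O(1/(\eta\rho\delta^2))$, both $1/\sigma$ and $1/\theta$ are at most $e^{C_\tau\ell}$, and
\[
\log(1/c)\le e\{\log(1/c_0)+j_0\log(1/\omega)\}\le e^{C_\tau\ell}.\qed
\]

\subsection{Proof of Theorem \ref{thm:gen}}

Take $K_0$ and $c$ from Proposition \ref{prop:mix}, with $\rho/2$ and $\delta/2$ in place of $\rho$ and $\delta$. Set
\[
k=2K_0+\frac{2\log(4/c)}{\eta\varepsilon},\qquad N=\Big\lceil\frac{2\log(2/\delta)}c\Big\rceil,\qquad K=3k+\frac{4\log(N/\delta)}{\eta\varepsilon}.
\]
These numbers obey the stated size bound.

\medskip\noindent\emph{Proof of part (i).}
Generate all $N$ draws, and let $x=\log(N/\delta)$. With probability at least $1-\delta$, every draw satisfies (\ref{eq:count}). Use $D_0\le D$, $\sqrt{2Dx}\le\varepsilon D+x/(2\varepsilon)$ and $\eta\le\varepsilon$. An accepted draw then satisfies
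\[
|S(Z)\cap I_0|\le(1+1/\eta)\{(1+\varepsilon)d(Z)+2x/\varepsilon\}\le(1+\varepsilon)^4g(Z)+K.
\]

\medskip\noindent\emph{Proof of part (ii).}
Let $F_i$ be the distribution function of the $i$th uncensored $p$-value, and put $u_i=\{1-F_i(\tau)\}/(1-\tau)$. By concavity, $u_i\le1$ and the slope of $F_i$ on $[0,\tau]$ is at least $u_i$. The censored $P_i$ is thus a mixture of $\pi_\tau$, with weight $u_i$, and a law on $[0,\tau]$.

Condition on the set $I$ of coordinates that use the first component, and on the values of the others. The latter are not blank and receive no decoys. We may now regard $S$ and $g$ as functions on $\Omega^I$, with data $X\sim\pi_\tau^I$. Let $Z$ be a single draw, and define
\[
G=\{z:|S(z)\cap I|\le(1+\varepsilon)g(z)+K_0\}.
\]

We check (\ref{eq:robust}) with $\rho/2$. Fix $Z_J=z_J$, where $J\subseteq I$ and $|J|\le K_0$. Each remaining coordinate has law
\[
\pi_{(1+\eta)\tau}=(1-\lambda)\pi_\tau+\lambda\pi_1,\qquad\lambda=\eta\tau/(1-\tau).
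\]
Let $I'\subseteq I\setminus J$ be the coordinates that use the component $\pi_\tau$. Given $I'$ and the coordinates outside it, Assumption \ref{as:ind} holds with true null set $I'$. Condition C therefore gives
\begin{equation}\label{eq:Iprime}
\Pr\{|S(Z)\cap I'|\le g(Z)\mid Z_J=z_J\}\ge\rho.
\end{equation}
Given $Z$, a nonblank coordinate of $I\setminus J$ lies outside $I'$ with probability $\lambda/\{(1+\eta)\tau\}\le\rho\varepsilon/4$. If $Z\notin G$, then $|S(Z)\cap(I\setminus J)|>(1+\varepsilon)g(Z)$. The event in (\ref{eq:Iprime}) then requires more than a fraction $\varepsilon/2$ of this set to lie outside $I'$. By Markov's inequality, this has conditional probability at most $\rho/2$. Hence $\Pr(Z\in G\mid Z_J=z_J)\ge\rho/2$.

Next, given $Z=z\in G$, the count $D$ is binomial with mean $\mu\le\eta\{(1+\varepsilon)g(z)+K_0\}$, as in the proof of Lemma \ref{lem:count}. With $x=\log(4/c)$,
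\[
\mu+\sqrt{2\mu x}+x\le(1+\varepsilon)\mu+2x/\varepsilon\le d(z).
\]
By (\ref{eq:bin}), $\Pr\{Z\in G,\ D>d(Z)\}\le c/4$.

Let $B$ be the set of data vectors for which a single draw is accepted with probability less than $c/2$. If $\Pr(X\in B)\ge\delta/2$, Proposition \ref{prop:mix} gives
\[
\Pr\{X\in B,\ D\le d(Z)\}\ge c-c/4>c/2,
\]
contrary to the definition of $B$. So all $N$ draws fail with probability at most $\delta/2+(1-c/2)^N\le\delta$. Averaging over the initial conditioning finishes the proof.\qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:dag}}

Put $a=(\alpha+\gamma)/2$, $\varepsilon=(\gamma-\alpha)/24$ and $\rho=1-\alpha/a\ge(\gamma-\alpha)/2$. By Example \ref{ex:W}, Theorem \ref{thm:gen} applies with $g=a|S|$. Let $r=4(k+K)/(\gamma-\alpha)$, which has the stated size.

An accepted draw has $D\le\varepsilon|S(Z)|+k$, so $|S(Z)|\le(|\widehat S|+k)/(1-\varepsilon)$. Since $\varepsilon\le1/24$,
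\[
\frac{a(1+\varepsilon)^4}{1-\varepsilon}\le a(1+6\varepsilon)\le\gamma-\frac{\gamma-\alpha}4.
\]
Outside the exceptional event of Theorem \ref{thm:gen}(i), an accepted draw with $|\widehat S|\ge r$ therefore satisfies
\begin{equation}\label{eq:final}
|S(Z)\cap I_0|\le\Big(\gamma-\frac{\gamma-\alpha}4\Big)|\widehat S|+k+K\le\gamma|\widehat S|.
\end{equation}
This proves part (i) of Theorem \ref{thm:main}. Part (ii) follows from Theorem \ref{thm:gen}(ii) and (\ref{eq:contain}).

Inequality (\ref{eq:final}) bounds the FDP of every set between $\widehat S$ and $S(Z)$. If $S(Z)$ is closed, then $\widehat S$ together with its ancestors is such a set. This proves Corollary \ref{cor:dag}(i). For part (ii) of the corollary, apply Theorem \ref{thm:gen} to $S=F(T)$ with $g=a|S|$ and the same constants. Take $T^*=T(Z)$ if a draw is accepted, and $T^*=\emptyset$ otherwise. The claims follow from $a(1+\varepsilon)^4\le\gamma$ and the monotonicity of $T$.\qed

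\subsection{Proof of Theorem \ref{thm:explicit}}

Fix the data, and let $I$ be its set of blanks. At rate $1-\tau$, a draw has $Z_I\sim\pi_\tau^I$ and $D=|S(Z)\cap I|$. Apply FDR control with true null set $I$. By Markov's inequality, the draw is accepted with probability at least $\rho$. This bounds the mean number of draws, and (\ref{eq:contain}) gives the containment.

Given the data, the accepted draw has the law of a single draw conditioned on acceptance. Its joint law with $P$ is thus at most $1/\rho$ times that of a single draw. So (\ref{eq:count}) fails for the accepted draw with probability at most $e^{-x}/\rho=\delta$. When it holds, subtracting $D_0$ gives
\[
|\widehat S\cap I_0|\le\kappa D_0+(1+\kappa)\big(\sqrt{2D_0x}+2x\big).
\]
Acceptance means $D\le a(D+|\widehat S|)$. Hence $D_0\le D\le\beta|\widehat S|$, and (\ref{eq:explicit}) follows.\qed

\subsection{Proof of Theorem \ref{thm:pfer}}

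By monotonicity, setting the false null $p$-values to zero can only increase $V$. We do so, and Assumption \ref{as:conc} then holds.

The restriction on $\alpha$ lets us choose $a>\alpha$ with $\kappa\beta<1$ in Theorem \ref{thm:explicit}. Use $|\widehat S|\le|\widehat S\cap I_0|+m_1$ in (\ref{eq:explicit}), and absorb the square root by the arithmetic--geometric mean inequality. Since $V\le|\widehat S\cap I_0|$, we obtain
\[
\Pr\{V>C(m_1+x)\}\le e^{-x}/\rho\quad\text{for all }x>0.
\]
Hence $E(V^2)\le C'(m_1+1)^2$, where $C$ and $C'$ depend only on $\alpha$ and $\tau$.

By Theorem \ref{thm:main}, outside an event of probability $2\delta$, either $R<r$ or $V\le|S^*\cap I_0|\le\gamma m_1/(1-\gamma)$. The Cauchy--Schwarz inequality gives
\[
E(V)\le r+\frac{\gamma m_1}{1-\gamma}+\sqrt{2\delta C'}\,(m_1+1).
\]
Choosing $\gamma$ close to $\alpha$ and $\delta$ small proves the bound.

For sharpness, take the BH procedure with $m_1\ge1$ false null $p$-values equal to zero. Under independence its FDR equals $\alpha(m-m_1)/m$ (Benjamini and Yekutieli, 2001). By Jensen's inequality, this is at most $E(V)/\{E(V)+m_1\}$. Hence $\liminf_{m\to\infty}E(V)\ge\alpha m_1/(1-\alpha)$ for every $m_1$.\qed

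\subsection{Proof of Proposition \ref{prop:lower}}

Let $k\ge2$, $n=2^k$ and $\mu=n(k-1)/2+2k$. Take $n$ groups of $k$ hypotheses, together with $M=\lceil\mu(1-\alpha)/\alpha\rceil$ special hypotheses. If all special $p$-values are at most $\alpha$ and each group contains a $p$-value at most $1/2$, reject every $p$-value at most $1/2$. Otherwise reject nothing. This procedure is monotone with cutoff $1/2$.

We first check FDR control. It is immediate if a special hypothesis is true. Otherwise, condition on the false null $p$-values, and let $u$ be the fraction of groups consisting entirely of true nulls. Then $\Pr(R>0)\le(1-1/n)^{nu}\le e^{-u}$. Given $R>0$, a group with $j\ge1$ true nulls contributes on average at most
\[
\frac{j/2}{1-2^{-j}}\le\frac j2+j2^{-j}
\]
false rejections. The right side is increasing in the integer $j$, so
\[
E(V\mid R>0)\le\mu+nu/2\le\mu(1+u).
\]
When $R>0$, we have $\FDP\le V/(M+V)$. By Jensen's inequality, the FDR is at most $e^{-u}(1+u)\mu/(M+\mu)\le\alpha$.

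Now let the special $p$-values be zero and all other hypotheses be true. Assumption \ref{as:conc} holds. As $k\to\infty$, $\Pr(R>0)\to1/e$. On this event $V=nk/2+O_P(\sqrt{nk})$, so
\[
\FDP=\alpha+\alpha(1-\alpha)/k+o_P(1/k).
\]
For large $k$, with probability greater than $1/3$, we thus have $R\ge2^k$ and $\FDP>\alpha+\alpha/(4k)$. All false nulls are then already rejected, so no larger set has a smaller FDP.

Take $k=\lfloor\alpha/\{4(\gamma-\alpha)\}\rfloor$, so that $\alpha+\alpha/(4k)\ge\gamma$. If $r\le2^k$, then (i) and (ii) of Theorem \ref{thm:main} would bound the probability of this event by $2\delta\le1/3$, a contradiction.\qed

\end{document}
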